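# A Short Proof of Oishi's Error Bound for Parameter-Dependent Lyapunov Functions

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of Oishi's error bound for the matrix-dilation approach to a robust semidefinite programming problem with a functional variable. The constraint is polynomial in a parameter that ranges over a polytope. The bound says that, for every sufficiently fine division of the polytope, the approximation error is at most a constant times the maximum radius of the division. It assumes strict feasibility, uniformly bounded nearly optimal solutions, and approximating polynomials with a constant term. The original proof uses a multiplier that diverges as the division is refined. We use a bounded multiplier, which reduces the main step to one matrix identity and one norm estimate. The version of the bound for active subregions follows without duality. A separate calculation shows that the original explicit constants can be improved under the original assumptions.

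**Keywords:** parameter-dependent Lyapunov functions, robust semidefinite programming, approximation error, matrix dilation, Finsler's lemma.

## 1. Introduction

Robustness analysis with a parameter-dependent Lyapunov function leads to a linear matrix inequality (LMI) that contains an unknown function and must hold at infinitely many parameter values. For computation, it has to be replaced by a finite semidefinite programming (SDP) problem. Bliman [1] proved that a polynomial solution exists when the inequality is strict and solvable, its data are continuous, and the parameter set is compact. This result does not measure the loss caused by a particular approximation.

Oishi [7, Theorem 4] obtained such a measure for the matrix-dilation approach, in which the parameter set is divided into subregions and a dilated LMI with a free multiplier is imposed on each. Under feasibility and boundedness assumptions, he showed that the loss is at most proportional to the maximum radius of the subregions. His theorem and its proof extend those of Oishi [6] and Oishi–Isaka [8], which have no functional variable. We know of no simpler proof in the literature.

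On a subregion of radius $r$, the proof in [7] uses a multiplier of order $1/r$. Its product with a parameter variation of order $r$ is not small, and so the position of each perturbed entry matters. The proof therefore constructs a congruence from the paths of a graph, computes two transformed matrices, and estimates a Schur complement. It does this first inside the unit cube and then shows that the approximation is invariant under rescaling (Lemmas 7–10 of [7]).

In this paper, we choose the multiplier so that it cancels the cross terms of the dilated LMI at the center of the subregion. This multiplier is bounded independently of $r$. The dilated matrix then varies by $O(r)$ in norm over the subregion, and a margin of order $r$ absorbs the variation. One short lemma thus replaces the four lemmas above, and no outside result is needed.

The tools are familiar. Finsler's lemma can be written with either a large scalar multiplier or a free matrix multiplier [2]; see [4] for parameter-dependent versions. The choice in [7] corresponds to the first form. Ours corresponds to the second, and cancelling an off-diagonal block in this way is a standard step in proofs of the projection lemma, such as that of Gahinet–Apkarian [3]. Mixing a solution with a strictly feasible point is a classical device in error bounds [9], and the compactness argument that gives a uniform margin is of the kind used in [1]. The plan of securing a margin of order $r$ and freezing the unknown function at the centers is Oishi's [7]. Our contribution is the observation that a bounded multiplier makes his structural estimates unnecessary. We do not treat the exactness verification or the problem with derivatives in [7], nor the related sum-of-squares approach [5].

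Sections 2 and 3 recall the problem and its approximation. Section 4 states and proves the bound. Section 5, which is not needed for that proof, improves the explicit constants of [7]. Section 6 concludes the paper.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the maximum singular value of a matrix, and $\|\cdot\|_\infty$ for the maximum norm of a vector. For $\alpha\in\mathbb Z_+^p$, we put $\theta^\alpha=\prod_i\theta_i^{\alpha_i}$ and $|\alpha|=\sum_i\alpha_i$. The relations $A\succeq A'$ and $A\succ A'$ mean that $A-A'$ is positive semidefinite and positive definite, respectively.

## 2. Problem

Let $\Theta\subset\mathbb R^p$ be a compact polytope and $\Phi$ a linear space of piecewise continuous functions from $\Theta$ to $\mathbb R^{n_\phi}$. We study the following problem in $x\in\mathbb R^n$ and $\phi\in\Phi$:

$$
\begin{aligned}
P:\quad&\text{minimize}&&c^{\mathrm T}x\\
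&\text{subject to}&&E(x)\succeq O,\quad \mathcal F(x,\phi(\theta);\theta)\succeq O\quad(\forall\theta\in\Theta).
\end{aligned}
$$

The symmetric matrix $E(x)$ depends affinely on $x$. The symmetric $m\times m$ matrix $\mathcal F(x,a;\theta)$ depends affinely on $(x,a)$ and polynomially on $\theta$. In control applications, $\phi$ collects the entries of a Lyapunov matrix.

The space $\Phi$ is understood to contain the piecewise polynomials used in the next section. This convention is implicit in Proposition 2 of [7].

## 3. Matrix-dilation approach

This section recalls the construction of [7]. Fix a finite set $S\subset\mathbb Z_+^p$. For a coefficient vector $u=(u_\alpha)$, put $\phi_u(\theta)=\sum_{\alpha\in S}u_\alpha\theta^\alpha$ and expand

$$
F(x,u;\theta):=\mathcal F(x,\phi_u(\theta);\theta)=\sum_{\alpha\in V}F_\alpha(x,u)\theta^\alpha .
$$

Here, $V\subset\mathbb Z_+^p$ is the vertex set of a *rectilinear Steiner arborescence*. This means that $V$ is finite and contains the origin and all exponents occurring in $F$, and that each nonzero $\beta\in V$ is assigned a parent $\beta'\in V$. The parent is obtained from $\beta$ by decreasing one coordinate, the $i(\beta)$th, by one. We list $V$ in nondecreasing order of $|\alpha|$; another order would only permute the blocks below.

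Define

$$
R(x,u):=[F_\alpha(x,u)]_{\alpha\in V},\qquad
M(\theta):=\big([\theta^\alpha I_m]_{\alpha\in V}\big)^{\mathrm T},\qquad
B:=[I_m\ \ O\ \cdots\ O]^{\mathrm T},
$$

where each bracket is a row of $|V|$ blocks. The $|V|m\times(|V|-1)m$ matrix $H(\theta)$ is defined by its action on $z=(z_\alpha)_{\alpha\in V}$, $z_\alpha\in\mathbb R^m$:

$$
(H(\theta)^{\mathrm T}z)_\beta=z_\beta-\theta_{i(\beta)}z_{\beta'}\qquad(\beta\in V\setminus\{0\}).\tag{1}
$$

These definitions give

$$
R(x,u)M(\theta)=F(x,u;\theta),\qquad B^{\mathrm T}M(\theta)=I,\qquad H(\theta)^{\mathrm T}M(\theta)=O.\tag{2}
$$

With $G(x,u):=BR(x,u)+R(x,u)^{\mathrm T}B^{\mathrm T}$, the *dilated matrix* is

$$
D(x,u,W;\theta):=G(x,u)+H(\theta)W^{\mathrm T}+WH(\theta)^{\mathrm T},
$$

where the *multiplier* $W$ has the size of $H(\theta)$.

A *division* $\Delta=\{\Theta^{[1]},\dots,\Theta^{[J]}\}$ is a family of $p$-dimensional closed convex polytopes with disjoint interiors and union $\Theta$. It defines the following SDP problem in $x$, $u^{[j]}$, and $W^{[j]}$:

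$$
\begin{aligned}
P(\Delta):\quad&\text{minimize}&&c^{\mathrm T}x\\
&\text{subject to}&&E(x)\succeq O,\quad D(x,u^{[j]},W^{[j]};\theta)\succeq O\\
&&&(\text{for every vertex }\theta\text{ of }\Theta^{[j]},\ j=1,\dots,J).
\end{aligned}
$$

We include the known proof that this approximation is conservative [7].

**Proposition 1.** *Every division $\Delta$ satisfies $\inf P\le\inf P(\Delta)$.*

*Proof.* Take a feasible solution of $P(\Delta)$. As $D$ is affine in $\theta$, the vertex inequalities extend to all of $\Theta^{[j]}$. On this set, (2) gives $2F=M^{\mathrm T}DM\succeq O$. Put $\phi(\theta)=\phi_{u^{[j]}}(\theta)$, where $j$ is the least index with $\theta\in\Theta^{[j]}$. Then $(x,\phi)$ is feasible for $P$. $\square$

## 4. An upper bound on the approximation error

### 4.1. Upper bound

We work under the following conditions.

**Assumption 2.**

(a) Some $(x,\phi)\in\mathbb R^n\times\Phi$ satisfies $E(x)\succ O$ and $\mathcal F(x,\phi(\theta);\theta)\succ O$ for all $\theta\in\Theta$.

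(b) There are positive numbers $\overline x$ and $\overline\phi$ such that, for every $v>\inf P$, the problem $P$ has a feasible solution with $c^{\mathrm T}x\le v$ and

$$
\|x\|<\overline x,\qquad \|\phi(\theta)\|<\overline\phi\quad(\forall\theta\in\Theta).\tag{3}
$$

(c) The origin belongs to $S$. $\square$

Conditions (a) and (c) are those of Assumption 3 in [7]. Condition (b) is imposed there not only on $P$ but also on the problems $P_\epsilon$, $0\le\epsilon\le\overline\epsilon$, in which $\mathcal F\succeq O$ is replaced by $\mathcal F\succeq\epsilon I$. We need only the case $\epsilon=0$. By (a) and (b), the value $\inf P$ is finite.

The *radius* of a subregion is

$$
\operatorname{rad}\Theta^{[j]}:=\min_{\theta^{\mathrm c}\in\Theta^{[j]}}\ \max_{\theta\in\Theta^{[j]}}\|\theta-\theta^{\mathrm c}\|_\infty ,
$$

and a minimizing $\theta^{\mathrm c}$ is a *center*. We write $\overline{\operatorname{rad}}\,\Delta$ for the largest radius in $\Delta$.

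**Theorem 3** (Oishi [7, Theorem 4]). *Suppose that Assumption 2 holds. Then there are positive constants $C$ and $C'$, not depending on the division, such that every $\Delta$ with $\overline{\operatorname{rad}}\,\Delta\le C'$ satisfies*

$$
0\le\inf P(\Delta)-\inf P\le C\,\overline{\operatorname{rad}}\,\Delta .
$$

Explicit constants appear in (6) and (9).

The same argument gives a bound that involves only some of the subregions. Given an optimal solution of $P(\Delta)$, call $\Theta^{[j]}$ *active* if its dilated matrix is singular at one of its vertices. Together with Theorem 3, the next statement contains Corollary 5 of [7].

**Corollary 4.** *Suppose that Assumption 2 holds, and let $C$ and $C'$ be as in (9). If $P(\Delta)$ has an optimal solution whose active subregions all have radius at most $r$, where $0\le r\le C'$, then $0\le\inf P(\Delta)-\inf P\le Cr$.*

### 4.2. Proof

We first fix the constants. Let $(x^0,\phi)$ be the pair in Assumption 2 (a). For each $\widehat\theta\in\Theta$, the smallest eigenvalue of $\mathcal F(x^0,\phi(\widehat\theta);\theta)$ has a positive lower bound for $\theta$ near $\widehat\theta$. Finitely many such neighborhoods cover $\Theta$. Hence there are $\epsilon_0>0$ and a function $\phi^0$ with finitely many values such that

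$$
E(x^0)\succeq O,\qquad \mathcal F(x^0,\phi^0(\theta);\theta)\succeq\epsilon_0I\quad(\forall\theta\in\Theta).\tag{4}
$$

Only point values of $\phi^0$ will be used, so it need not belong to $\Phi$. We enlarge $\overline x$ and $\overline\phi$, if necessary, so that $(x^0,\phi^0)$ satisfies (3). Let $X$ be the bounded set of pairs $(x,u)$ for which $\|x\|<\overline x$ and $\phi_u$ is a constant of norm less than $\overline\phi$.

We need two consequences of (1). First, the square matrix $T(\theta):=[B\ \ H(\theta)]$ is triangular with unit diagonal, and so is invertible. Second, since a vertex has at most $p$ children,

$$
\|H(\theta)-H(\theta^{\mathrm c})\|\le\sqrt p\,\|\theta-\theta^{\mathrm c}\|_\infty .\tag{5}
$$

Let $\mu$ and $\overline H$ be positive upper bounds of the continuous functions $\|T(\theta)^{-1}\|$ and $\|H(\theta)\|$ on $\Theta$. Let $\overline R$ be an upper bound of $\|R(x,u)\|$ on $X$, and put

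$$
\Lambda:=\sqrt p\,\mu^2(\epsilon_0\overline H+\mu\overline R).\tag{6}
$$

The following lemma turns a margin at one point into the dilated LMI around that point.

**Lemma 5.** *Let $(x,u)\in X$, $\theta^{\mathrm c}\in\Theta$, and $0\le r\le\epsilon_0/\Lambda$. If $F(x,u;\theta^{\mathrm c})\succeq\Lambda rI$, then there is a matrix $W$ such that $D(x,u,W;\theta)\succeq O$ for all $\theta\in\Theta$ with $\|\theta-\theta^{\mathrm c}\|_\infty\le r$.*

*Proof.* Put $\epsilon=\Lambda r\le\epsilon_0$, and abbreviate $R=R(x,u)$, $H=H(\theta^{\mathrm c})$, and $T=T(\theta^{\mathrm c})$. Write $R(T^{\mathrm T})^{-1}=[A\ \ K]$, where $A$ is $m\times m$. Then

$$
R=AB^{\mathrm T}+KH^{\mathrm T},\qquad\|K\|\le\mu\overline R.\tag{7}
$$

Multiplying the equality on the right by $M(\theta^{\mathrm c})$ and using (2), we find $A=F(x,u;\theta^{\mathrm c})\succeq\epsilon I$.

Choose

$$
W:=\epsilon H-BK .
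$$

By (7), $G(x,u)=2BAB^{\mathrm T}+BKH^{\mathrm T}+HK^{\mathrm T}B^{\mathrm T}$. The term $-BK$ in $W$ cancels the last two summands, and so

$$
D(x,u,W;\theta^{\mathrm c})=2BAB^{\mathrm T}+2\epsilon HH^{\mathrm T}\succeq2\epsilon\,TT^{\mathrm T}\succeq\frac{2\epsilon}{\mu^2}I.\tag{8}
$$

By (5), replacing $\theta^{\mathrm c}$ with $\theta$ changes $D$ by a matrix of norm at most

$$
2\sqrt p\,r\,\|W\|\le2\sqrt p\,r\,(\epsilon_0\overline H+\mu\overline R)=\frac{2\epsilon}{\mu^2}.
$$

Hence $D(x,u,W;\theta)\succeq O$. $\square$

Take any positive $\gamma\ge c^{\mathrm T}x^0-\inf P$ and define

$$
C:=\frac{\gamma\Lambda}{\epsilon_0},\qquad C':=\frac{\epsilon_0}{\Lambda}.\tag{9}
$$

*Proof of Theorem 3.* The left inequality is Proposition 1. For the right one, put $r=\overline{\operatorname{rad}}\,\Delta$ and $t=r/C'\in[0,1]$. Given $v>\inf P$, take $(x^1,\phi^1)$ from Assumption 2 (b) and set

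$$
(x,\phi):=(1-t)(x^1,\phi^1)+t(x^0,\phi^0).
$$

This pair satisfies (3). By (4) and the affine dependence on $(x,\phi)$, it also satisfies

$$
E(x)\succeq O,\qquad \mathcal F(x,\phi(\theta);\theta)\succeq t\epsilon_0I=\Lambda rI\quad(\forall\theta\in\Theta).
$$

Its objective value obeys $c^{\mathrm T}x\le v+t(c^{\mathrm T}x^0-v)\le v+Cr$.

For each $j$, let $\theta^{\mathrm c}$ be a center of $\Theta^{[j]}$. By Assumption 2 (c), we can choose $u^{[j]}$ so that $\phi_{u^{[j]}}$ is the constant $\phi(\theta^{\mathrm c})$. Then $(x,u^{[j]})\in X$ and $F(x,u^{[j]};\theta^{\mathrm c})\succeq\Lambda rI$. Lemma 5 supplies a $W^{[j]}$ for which the dilated LMI holds on $\Theta^{[j]}$. We have thus found a feasible solution of $P(\Delta)$, so that $\inf P(\Delta)\le v+Cr$. Letting $v\downarrow\inf P$ finishes the proof. $\square$

*Proof of Corollary 4.* Given $v>\inf P$, carry out the preceding construction with the given $r$ on the active subregions only, and set the variables of the other subregions to zero. The resulting point has $c^{\mathrm T}x\le v+Cr$.

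A sufficiently short step from the optimal solution toward this point is feasible for $P(\Delta)$. Indeed, $E\succeq O$ and the constraints of the active subregions hold at both ends of the segment. The remaining constraints are finite in number and hold strictly at the optimal solution. Optimality therefore gives $\inf P(\Delta)\le c^{\mathrm T}x\le v+Cr$. Let $v\downarrow\inf P$ and apply Proposition 1. $\square$

## 5. Improvement of the constants

The proof of the theorem is complete. Its constants (9), however, are expressed in different quantities from those in [7]. This section shows that the cancelling multiplier also recovers the original constants, with a gain of a factor $2\sqrt m$, when its term $\epsilon H$ is replaced by a diagonal one.

We first recall those constants. Suppose, as in [7], that Assumption 2 holds and that (b) holds with common bounds $\overline x$ and $\overline\phi$ for all $P_\epsilon$, $0\le\epsilon\le\overline\epsilon$. These bounds define $X$. Let $\epsilon_0\in(0,\overline\epsilon]$ be such that $P_{\epsilon_0}$ is strictly feasible. Let $g>0$ be an upper bound on the left derivative of the convex function $\inf P_\epsilon$ at $\epsilon_0$. Put $\overline\theta:=\max\{1,\max_{\theta\in\Theta}\|\theta\|_\infty\}$ and

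$$
K_\beta(x,u;\theta):=\sum_{\alpha\in V_\beta}F_\alpha(x,u)\theta^{\alpha-\beta},
$$

where $V_\beta$ consists of $\beta$ and its descendants. Let $\overline{F'}$ bound the norm of the block row $[\overline\theta^{\,|\beta|}K_\beta]_{\beta\ne0}$ on $X\times\Theta$. The constants in equations (6) and (7) of [7] are

$$
C_{\mathrm O}=g\Lambda_{\mathrm O},\qquad
C'_{\mathrm O}=\min\Big\{\frac{\epsilon_0}{\Lambda_{\mathrm O}},\frac{\overline\theta}{|V|}\Big\},\qquad
\text{where}\quad\Lambda_{\mathrm O}:=\frac{(\overline{F'}+\sqrt{|V|m})^2}{2\overline\theta}.
$$

**Proposition 6.** *Under the assumptions of this section, Theorem 3 holds with $C=C_{\mathrm O}/(2\sqrt m)$ and $C'=2\sqrt m\,C'_{\mathrm O}$.*

*Proof.* We first show that Lemma 5 holds with $\Lambda:=\Lambda_{\mathrm O}/(2\sqrt m)$. The arithmetic–geometric mean inequality gives $\Lambda\ge\overline{F'}\sqrt{|V|}/\overline\theta$.

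Telescoping (1) along the path from the origin to $\alpha$ yields

$$
z_\alpha=(\theta^{\mathrm c})^\alpha z_0+\sum_{\beta\ne0:\ \alpha\in V_\beta}(\theta^{\mathrm c})^{\alpha-\beta}\,(H(\theta^{\mathrm c})^{\mathrm T}z)_\beta .
$$

Multiplying by $F_\alpha$ and summing over $\alpha$, we see that $K$ in (7) is the block row $[K_\beta(x,u;\theta^{\mathrm c})]_{\beta\ne0}$. Define $Y$ by $(Y^{\mathrm T}z)_\beta=(|V_\beta|-1)\overline\theta^{\,-2|\beta|}z_\beta$ for $\beta\neq0$, and choose

$$
W:=sY-BK,\qquad s:=\Lambda r/|V| .
$$

By the equality in (7),

$$
\tfrac12z^{\mathrm T}D(x,u,W;\theta)z
=z_0^{\mathrm T}Az_0+z_0^{\mathrm T}K\big(H(\theta^{\mathrm c})-H(\theta)\big)^{\mathrm T}z+s\,z^{\mathrm T}YH(\theta)^{\mathrm T}z .\tag{10}
$$

Put $\zeta_\alpha=\overline\theta^{\,-|\alpha|}z_\alpha$ and $Z=(\sum_{\beta\ne0}\|\zeta_{\beta'}\|^2)^{1/2}$. The first term on the right of (10) is at least $s|V|\,\|z_0\|^2$. The second equals

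$$
\overline\theta^{\,-1}\sum_{\beta\ne0}(\theta-\theta^{\mathrm c})_{i(\beta)}\,z_0^{\mathrm T}\,\overline\theta^{\,|\beta|}K_\beta\,\zeta_{\beta'},
$$

whose absolute value is at most $(r\overline{F'}/\overline\theta)\|z_0\|Z\le s\sqrt{|V|}\,\|z_0\|Z$. For the third, $|\theta_i|\le\overline\theta$ gives

$$
\begin{aligned}
2z^{\mathrm T}YH(\theta)^{\mathrm T}z
&=2\sum_{\beta\ne0}(|V_\beta|-1)\,\zeta_\beta^{\mathrm T}\Big(\zeta_\beta-\frac{\theta_{i(\beta)}}{\overline\theta}\zeta_{\beta'}\Big)\\
&\ge\sum_{\beta\ne0}(|V_\beta|-1)\big(\|\zeta_\beta\|^2-\|\zeta_{\beta'}\|^2\big)\\
&=\sum_{\alpha\ne0}\big(\|\zeta_{\alpha'}\|^2-\|z_0\|^2\big)\ \ge\ Z^2-|V|\,\|z_0\|^2 .
\end{aligned}
$$

The last equality follows by telescoping along the path from the origin to each $\alpha'$, since $\beta$ lies on that path exactly when $\alpha\in V_\beta\setminus\{\beta\}$. Adding the three estimates shows that (10) is at least $\frac s2(\sqrt{|V|}\,\|z_0\|-Z)^2\ge0$. This proves Lemma 5 with the new $\Lambda$.

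For $\delta>0$, choose a feasible solution $(x^0,\phi^0)$ of $P_{\epsilon_0}$ that satisfies (3) and $c^{\mathrm T}x^0\le\inf P_{\epsilon_0}+\delta$. It satisfies (4). Convexity gives $\inf P_{\epsilon_0}\le\inf P+g\epsilon_0$, so the proof of Theorem 3 applies with $\gamma=g\epsilon_0+\delta$. Letting $\delta\downarrow0$, we obtain the error bound $g\Lambda\,\overline{\operatorname{rad}}\,\Delta$ whenever $\overline{\operatorname{rad}}\,\Delta\le\epsilon_0/\Lambda$. Finally, $g\Lambda=C_{\mathrm O}/(2\sqrt m)$ and $\epsilon_0/\Lambda\ge2\sqrt m\,C'_{\mathrm O}$. $\square$

## 6. Conclusion

Under Assumption 2, we proved Oishi's linear error bound for every rectilinear Steiner arborescence and every sufficiently fine division. The proof rests on the identity in (8), where a bounded multiplier transfers the margin of the original constraint to the dilated matrix. A norm estimate extends the inequality over a subregion, and a convex combination provides the margin at a cost linear in the radius. The same construction gives the bound for active subregions, and a second choice of multiplier improves the constants of [7] under the assumptions made there.
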